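# On Planar and Smooth Domains with Spectrahedral Quadratic Moment Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quadratic functions that are nonnegative on a convex body form a cone, whose dual we call the moment cone of the body. For an ellipsoid, possibly cut by a half-space, Sturm and Zhang described the moment cone by linear matrix inequalities (LMIs) without auxiliary variables. We determine all planar convex bodies that admit such a description. Up to projective transformations, they are the polygons, the regions bounded by ovals of nonsingular cubics, certain truncated discs, and certain truncated epigraphs of rational functions. The last family has boundary curves of every degree from three on. We construct the LMIs, and we show that the list stays the same if hyperbolicity cones are allowed. We then prove that, in every dimension $n\ge2$, the only smooth convex bodies with such a description are the ellipsoids and the planar cubic ovals.

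**Keywords:** LMI, S-procedure, co-positive cones, moment cones, hyperbolic polynomials.

**AMS subject classification:** 90C22, 90C20, 52A10, 14P10.

## 1 Introduction

Minimizing a quadratic function over a convex body $D\subset\mathbb R^n$ is a linear problem over the cone generated by the matrices $yy^T$, where $y=(1,x)$ and $x\in D$. We call this cone the *moment cone* of $D$. Sturm and Zhang [15] identified it as the dual of the cone $\mathcal{FC}_+(D)$ of nonnegative quadratic functions, and computed it for an ellipsoid and for an ellipsoid cut by a half-space.

Their descriptions are LMIs in the moment matrix alone, so these moment cones are *spectrahedral*. The usual ways of strengthening a semidefinite relaxation by products of constraints also produce inequalities of this form. We ask for which domains finitely many such inequalities, of any size, can be exact.

We answer this question for all planar convex bodies (Theorem 1). The moment cone is spectrahedral if and only if the body is projectively equivalent to one of the following.

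1. A polygon.
2. A *cubic oval*, that is, the region bounded by the oval of a nonsingular cubic curve.
3. A disc cut by finitely many half-planes, with no edge contained in the open disc.
4. The epigraph of $\sum_i w_i/|s-s_i|$, $w_i>0$, over the interval between two consecutive poles, cut by finitely many half-planes. The upward direction must remain a recession direction. Each vertex strictly above the graph must be the foot of a vertical edge, and its other edge must end on the graph.

In families 3 and 4 there may be no cuts at all. Thus a quarter disc has an LMI description and a lens does not. A cubic oval has one, but loses it when it is cut by any chord. The exceptional smooth example has no analogue in higher dimensions: for $n\ge3$, a smooth convex body with a spectrahedral moment cone is an ellipsoid (Theorem 2).

Earlier work treats particular domains. Anstreicher and Burer [2] obtained exact descriptions for triangles and rectangles, and descriptions with auxiliary variables for polygons. Burer and Yang [6] extended [15] to any number of non-intersecting cuts. Zhang, Ouyang and Yang [17] recently treated a square truncated by a hyperbola. The closest classification that we know is due to Nishijima [13], who decides facial exposedness, and with it spectrahedrality, when the cone over the domain is a symmetric cone.

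Several of our ingredients have predecessors. The extremal bitangent conics of Section 4 are the lifted products of tangents used by Yang and Burer [16] for two ellipses. Our main LMI is the antisymmetric part of Anstreicher's Kronecker product constraint [1]. Cuts related to Lemma 4 appear, for the quarter disc, in Eltved and Burer [7]. Baldi, Blekherman and Sinn [4] and Kummer and Zalar [11] describe the polynomials that are nonnegative on an entire real curve of genus one by means of two-torsion points, and the LMI for a cubic oval reflects the same structure. Kummer and Sinn [10] relate hyperbolicity of secant varieties to the nonreal points of hyperplane sections; Lemma 5 is an idea of that kind.

Section 2 fixes the setting. Section 3 constructs the LMIs, and Section 4 derives necessary conditions. The two classification theorems are proved in Section 5, and Section 6 concludes.

**Notation.** For a quadratic form $f(y)=y^TFy$ we write $f(y,z)=y^TFz$ and $f[X]=F\bullet X$. Brackets are applied entrywise to vectors and matrices of quadratic forms. We use the same letter for a line and for a linear form that defines it. A convex body is compact and has nonempty interior. It is *smooth* if every boundary point has exactly one supporting hyperplane.

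## 2 Preliminaries

Let $K\subset\mathbb R^{n+1}$ be the cone generated by $\{1\}\times D$. By [15, equation (6)],
$$\mathcal{FC}_+(D)^*=\mathcal M(K):=\operatorname{conv}\{yy^T\mid y\in K\}.$$
Linear changes of coordinates in $\mathbb R^{n+1}$ preserve our question, so it is projectively invariant. We regard nonzero vectors of $K$ as points of $D$, and speak accordingly of edges and arcs of $K$. A *vertex* of a planar body is a boundary point with more than one supporting line.

A real form $h$ is *hyperbolic* with respect to $e$ if $h(e)\neq0$ and $t\mapsto h(y+te)$ has only real roots for every real $y$. The closure of the component of $\{h\ne0\}$ containing $e$ is its *hyperbolicity cone*. Every spectrahedral cone with nonempty interior is a hyperbolicity cone. We use three known facts.

* **(H1)** A hyperbolicity cone is convex, and $h$ is hyperbolic with respect to each of its interior points [8].
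* **(H2)** Every face of a hyperbolicity cone is exposed [14, Theorem 23], and is a hyperbolicity cone in its span [12, Corollary 3.4].
* **(H3)** A ternary form of degree $d$, hyperbolic with respect to $e$, is proportional to $\det A(y)$ for a real symmetric $d\times d$ linear pencil with $A(e)\succ0$ [9].

If $\mathcal M(K)$ is a hyperbolicity cone, then $D$ is semialgebraic, because $x\in D$ exactly when $(1,x)(1,x)^T\in\mathcal M(K)$. In the plane, the boundary then consists of finitely many points, edges and *curved arcs*. A curved arc is an open analytic arc of nonzero curvature in the nonsingular locus of an irreducible algebraic curve. We freely use semialgebraic selection and the generic analyticity of semialgebraic maps [5].

**Lemma 1** *Let $n=2$ and let $f\ne0$ be a quadratic form.*

*(i) Suppose that $f\ge0$ on $K$ and that $f$ has three linearly independent zeros in $K$. Then either $f$ is a product of two linear forms that are nonnegative on $K$, one of which defines an edge, or $f$ has signature $(+,-,-)$. In the second case $K$ lies in one nappe of $\{f\ge0\}$, and all zeros in $K$ are extreme points.*

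*(ii) Suppose that $f\ge0$ on $\partial K$, that $f(p)=0$ at a point $p\in\partial K$, and that $f(p,\cdot)\ge0$ on $K$. Then $f\ge0$ on $K$.*

**Proof.** (i) In the basis of the three zeros, the matrix of $f$ has zero diagonal and nonnegative off-diagonal entries. If all three entries are positive, the signature is $(+,-,-)$, and the nappes are strictly convex. Otherwise $f$ is a product of two independent linear forms. Neither can change sign on $K$, and one contains two of the zeros.

(ii) On a chord issuing from $p$, the function $f$ is the distance to $p$ times an affine function. That affine function is nonnegative at both ends. **Q.E.D.**

## 3 Construction of the Matrix Inequalities

In this section and the next, $n=2$.

### 3.1 Pencils and their truncations

An *irreducible pencil* is a real symmetric $d\times d$ matrix $A(y)$, $d\ge2$, that is linear in $y\in\mathbb R^3$, is positive definite somewhere, and has an irreducible determinant. Put
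$$K_A=\{y\mid A(y)\succeq0\},\qquad C=\{\det A=0\}\subset\mathbb{CP}^2 .$$
The body $K_A$ is strictly convex. On a line through its interior, the intersection multiplicity with $C$ at a point equals the corank of $A$ there.

An *apex* is a point $a\in K_A$ with $\operatorname{rank}A(a)=1$. For $d=2$, every boundary point is an apex.

**Lemma 2** *Let $A$ be an irreducible pencil with $d\ge3$ and an apex $a$. Then $a$ is a vertex of $K_A$ and is the only singular point of $C$. A form $f$ of signature $(+,-,-)$ with $f(a)>0$ has at most four zeros on $\partial K_A$, counted with multiplicity.*

**Proof.** After a congruence and a change of coordinates, $a=(0,0,1)$ and
$$A(t,s,x)=\begin{bmatrix}x&b^T\\ b&\operatorname{diag}(\ell_1,\dots,\ell_{d-1})\end{bmatrix},\tag{1}$$
where the $b_i$ and $\ell_i$ are linear in $(t,s)$. Irreducibility means that the $\ell_i$ are pairwise nonproportional and that $\ell_i$ does not divide $b_i$. Hence $C\setminus\{a\}$ is the nonsingular graph $x=\sum b_i^2/\ell_i$. The lines $\ell_i$ all support $K_A$ at $a$.

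Rotate $(t,s)$ from the sector where all $\ell_i$ are positive to the opposite sector. The $\ell_i$ turn negative one at a time. On each of the $d-2$ intermediate sectors, $x$ runs from $-\infty$ to $+\infty$, so the graph joins the direction $-a$ to the direction $a$. These directions lie in different nappes of $f$. Each intermediate sector therefore contains at least two zeros of $f$, and Bézout's theorem leaves at most $2d-2(d-2)=4$. **Q.E.D.**

Expanding (1) in partial fractions shows that these cones $K_A$ are, up to linear isomorphism, exactly the homogenizations of the epigraphs
$$0<s<1,\qquad x\ge\sum_{i=1}^{d-1}\frac{w_i}{|s-s_i|}.\tag{2}$$
Here $w_i>0$, $s_1=0$, $s_2=1$, and the other $s_i$ are distinct and lie outside $[0,1]$. The apex is the upward direction.

By the Weierstrass normal form, every cubic oval is projectively equivalent to $\{0\le s\le1,\ x^2\le s\,c(s)\}$, where $c(s)=(1-s)(s+k)$ and $k>0$. This is $K_A$ for
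$$A(t,s,x)=\begin{bmatrix}s&x&0\\ x&kt+(1-k)s&s\\ 0&s&t\end{bmatrix}.\tag{3}$$

A *truncation* of $K_A$ is its intersection $K$ with finitely many half-planes, assumed to have nonempty interior. An extreme point of $K$ is either a vertex or a *curved point*, near which $\partial K$ coincides with $C$. A *gap* is a component of $\partial K\setminus\partial K_A$. Each gap faces an arc of $\partial K_A$ with the same endpoints, and lies in the convex hull of that closed arc.

We call a truncation *admissible* if it satisfies two conditions:

* it contains an apex;
* each of its vertices in $\operatorname{int}K_A$ is joined by its two edges to points of $\partial K_A$, at least one of which is an apex.

For $d=2$ and $d\ge3$, these are families 3 and 4 of the introduction.

### 3.2 The compound inequality

Let $A^{(2)}(y)$ be the matrix of $2\times2$ minors of $A(y)$. It is quadratic in $y$ and positive semidefinite on $K_A$.

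At a nonsingular point $p$ of $C$ in $\partial K_A$, let $v_p$ span $\ker A(p)$. For two different such points, $v_p$ and $v_q$ are independent by strict convexity. Define
$$g_{pq}(y)=(v_p\wedge v_q)^TA^{(2)}(y)(v_p\wedge v_q)=(v_p^TAv_p)(v_q^TAv_q)-(v_p^TAv_q)^2 .$$
This form is positive on $\operatorname{int}K_A$. It vanishes at $p$, at $q$, and at every apex.

**Lemma 3** *Let $K$ be a truncation of $K_A$ containing an apex, or let $K=K_A$ for the pencil (3). Let $p$ be a curved point, let $q\in K\setminus\{p\}$ be a nonsingular point of $C$, and let $m$ be the line $pq$. If $f\ge0$ on $K$ and $f$ vanishes doubly along $C$ at $p$ and $q$, then*
$$f=\kappa g_{pq}+\nu m^2,\qquad \kappa,\nu\ge0 .$$

**Proof.** The conics tangent to $C$ at $p$ and $q$ form the pencil spanned by $g_{pq}$ and $m^2$. The gradient at $p$ gives $\kappa\ge0$. If $K$ contains an apex, it contains one off the line $m$, and evaluation there gives $\nu\ge0$.

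For (3), we have $\operatorname{adj}A=vv^T$ on the oval, where $v=(x,-s,s^2)/\sqrt s$. Thus $g_{pq}=(\xi^Tv)^2$ on the oval, with $\xi=v_p\times v_q$. The vector $v$ returns to its negative after one turn around the oval, so $\xi^Tv$ has an odd number of zeros, counted with multiplicity. It therefore has a third zero, or a multiple zero at $p$ or $q$. In both cases $g_{pq}/m^2$ has infimum zero on the oval, and $\nu\ge0$ follows. **Q.E.D.**

In the apex case, the same proof applies to a fourfold zero at a curved point $p=q$ of nonzero curvature. One takes $m$ to be the tangent and replaces $v_q$ by the derivative of $v_p$ along $C$.

To prove exactness we use the following observation. Let $\mathcal S\supseteq\mathcal M(K)$ be a closed convex cone of positive semidefinite matrices. Suppose that a dense set of the positive definite points $X\in\partial\mathcal M(K)$ satisfy $f[X]=0$ for some $f\neq0$, depending on $X$, that is nonnegative on $\mathcal S$. Then $\operatorname{int}\mathcal S$ misses $\partial\mathcal M(K)$, and hence $\mathcal S=\mathcal M(K)$.

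Any form supporting $\mathcal M(K)$ at $X\succ0$ vanishes at all points of a rank-one decomposition of $X$ over $K$. It therefore has three independent zeros in $K$.

**Proposition 1** *If $A$ is an irreducible pencil with an apex, or is the pencil (3), then*
$$\mathcal M(K_A)=\{X\succeq0\mid A^{(2)}[X]\succeq0\}.\tag{4}$$

**Proof.** By Lemma 1, a form supporting $\mathcal M(K_A)$ at $X\succ0$ has three zeros on $\partial K_A$. At least two are nonsingular points of $C$. By Lemma 3, the form is nonnegative on the right-hand side of (4). **Q.E.D.**

The system (4) is strictly feasible, so duality gives an S-procedure for these domains. A quadratic form is nonnegative on $K_A$ if and only if it equals $y^TUy+W\bullet A^{(2)}(y)$ with $U,W\succeq0$. For the reducible pencil of a disc and a line, the right-hand side of (4) is the description in [15, Theorem 3].

### 3.3 Edges

Let $K$ be an admissible truncation. Call three vertices $(a,e,c)$ a *special triple* if the following hold:

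* $a$ is an apex;
* $[e,c]$ is an edge, and $e\in\partial K_A$;
* either $c\in\partial K_A$, or $[c,a]$ is an edge.

**Lemma 4** *For each special triple there is an LMI in $X$, valid on $\mathcal M(K)$, with the following property. For all but finitely many curved points $p$, every form that is nonnegative on $K$ and vanishes at $a,e,c,p$ is nonnegative on the solutions of the LMI.*

**Proof.** Write $y=\alpha_0e+\alpha_1c+\ell a$, so that $\ell>0$ on $\operatorname{int}K$. Diagonalizing $A(e)$ and $A(c)$ simultaneously gives
$$A(y)=\operatorname{diag}(\rho_i)+\ell\,uu^T,\qquad \rho_i=\sigma_i\alpha_0+\tau_i\alpha_1,\qquad\sigma_i,\tau_i\ge0 .$$
Exactly one $\sigma_i$ is zero. If $c\in\partial K_A$, exactly one $\tau_i$ is zero. Otherwise no $\tau_i$ is zero, and $\alpha_0>0$ on $\operatorname{int}K$.

The forms vanishing on the triple are the linear combinations of
$$\beta_0=\alpha_1\ell,\qquad\beta_1=\alpha_0\ell,\qquad\beta_2=\alpha_0\alpha_1 .$$
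Put $\delta_i=\sigma_i\beta_1+\tau_i\beta_0$ and
$$\Psi(\beta)=\beta_2+\sum_iu_i^2\,\frac{\beta_0\beta_1}{\delta_i}.$$
The terms with $\sigma_i\tau_i=0$ are linear in $\beta$. For the set $I$ of remaining indices,
$$\frac{\beta_0\beta_1}{\delta_i}=\frac{\beta_1}{\tau_i}-\frac{\sigma_i}{\tau_i}\,\frac{\beta_1^2}{\delta_i}.$$
By Schur complements, the closure $R$ of $\{\Psi>0,\ \delta_i>0\ (i\in I)\}$ is a spectrahedral cone. The required LMI is $\beta[X]\in R$.

To check validity, let $y\in\operatorname{int}K$ be generic. Since $A(y)\succ0$, at most one $\rho_i$ is nonpositive. If $\rho_i\le0$ for some $i\in I$, then $\alpha_0$ or $\alpha_1$ is negative, which produces a second nonpositive entry. Hence $\delta_i=\ell\rho_i>0$ for $i\in I$, and
$$\Psi(\beta(y))=\frac{\alpha_0\alpha_1\det A(y)}{\prod_i\rho_i}>0 .$$

At all but finitely many curved points $p$, the map $\beta$ is a local diffeomorphism and $\delta_i>0$ for $i\in I$. There $\beta$ maps $\partial K$ locally onto the smooth part $\{\Psi=0\}$ of $\partial R$. A linear combination of the $\beta_j$ that is nonnegative on $K$ and vanishes at $p$ is therefore a nonnegative multiple of the supporting functional of $R$ at $\beta(p)$. **Q.E.D.**

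**Proposition 2** *If $K$ is a polygon or an admissible truncation, then $\mathcal M(K)$ is spectrahedral.*

**Proof.** Define $\mathcal S$ by the following valid constraints, omitting (b) for a polygon.

* (a) $X\succeq0$, and $X\ell\in K$ for each edge, defined by a linear form $\ell\ge0$ on $K$.
* (b) $A^{(2)}[X]\succeq0$, and the LMIs of Lemma 4.
* (c) $f[X]\ge0$ for each form $f\ge0$ on $K$ that vanishes at five vertices, or at four vertices and a curved point.

Up to scaling, (c) is a finite list. Indeed, five vertices determine a conic, and only finitely many conics through four vertices are tangent to $C$ elsewhere. Thus $\mathcal S$ is spectrahedral.

Let $f$ support $\mathcal M(K)$ at $X\succ0$. Since $\partial\mathcal M(K)$ is a topological manifold of dimension five, we may disregard semialgebraic sets of $X$ of dimension at most four.

If $f$ is a product, it is nonnegative on $\mathcal S$ by Lemma 1 and (a). Otherwise its zeros are extreme points. If two of them are curved points, Lemma 3 applies. We disregard the matrices supported on at most four vertices, or on one curved point and at most two vertices. In view of (c), it remains to treat forms with exactly one curved zero $p$ and exactly three vertex zeros $c_1,c_2,c_3$.

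We claim that any two of these vertices, neither of which is a singular point of $C$, lie in the closure of one gap. Suppose that $c_1,c_2$ do not. Choose a quadratic form $g$, singular at $p$, that is negative at $c_1,c_2$ and positive at $c_3$. This is possible because the three vertices lie on different lines through $p$. For small $\epsilon>0$, the form $\tilde f=f+\epsilon g$ has signature $(+,-,-)$ and a double zero at $p$. If $d\ge3$, it is positive at the apex.

If $c_1\in\operatorname{int}K_A$, then $\tilde f$ is negative somewhere on the arc facing the gap of $c_1$. Otherwise that arc, and hence $c_1$, would lie in one nappe. If $c_1\in\partial K_A$, then $\tilde f$ is negative at $c_1$ itself. The same holds for $c_2$. Each of the two open parts of $\partial K$ between $c_1$ and $c_2$ contains a point of $\partial K_A$, and this point can be chosen with $\tilde f>0$. So $\tilde f$ changes sign four times on $\partial K_A$, in addition to its double zero. This contradicts Lemma 2, or Bézout's theorem if $d=2$. The claim follows.

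If the three vertices lie pairwise in closed gaps, they lie in a single one, since three different gaps would make up all of $\partial K$. Otherwise one of them is the singular apex and the other two lie in one closed gap. By admissibility, in both cases they form a special triple. Lemma 4 now applies, except for finitely many $p$, which account for a set of dimension at most four. **Q.E.D.**

## 4 Necessary Conditions

Throughout this section, $\mathcal M(K)$ is the hyperbolicity cone of a form $h$. Call a tuple of points of $K$ a *contact tuple* if some nonzero form that is nonnegative on $K$ vanishes on it.

**Lemma 5** *Let a tuple $(p_1,\dots,p_k)$ of complex projective points lie in the Zariski closure of the contact $k$-tuples. Then some nonzero real form, nonnegative on $K$, vanishes at all the $p_i$, and hence at their conjugates.*

**Proof.** For a contact tuple, the cone generated by the $p_ip_i^T$ lies in $\partial\mathcal M(K)$. So $h$ vanishes on their complex span $W$. This property passes to the Zariski closure.

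By (H1), $h(E+iY)\ne0$ whenever $E\in\operatorname{int}\mathcal M(K)$ and $Y$ is real. The subspace $\operatorname{Re}W$ therefore misses $\operatorname{int}\mathcal M(K)$. A separating functional is nonnegative on $\mathcal M(K)$ and vanishes on $\operatorname{Re}W$, and thus on $W$. **Q.E.D.**

Let $p\ne q$ lie on curved arcs, with tangents $l_p,l_q\ge0$ on $K$, and let $m$ be the line $pq$. The ratio $l_pl_q/m^2$ extends to a positive continuous function on $\partial D$. Let $\mu$ be its minimum and put
$$f_{pq}=l_pl_q-\mu m^2 .$$
This form has signature $(+,-,-)$. It is nonnegative on $K$ by Lemma 1(ii).

**Lemma 6** *Let $p$ and $q$ range over curved arcs of irreducible curves $C_1$ and $C_2$. Every nonempty open set of such pairs contains an open rectangle on which one of the following holds.*

* *(I) $C_1=C_2$ is the conic $f_{pq}=0$.*
* *(II) All $f_{pq}$ vanish at one fixed vertex $a$.*
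* *(III) $f_{pq}$ has a third zero $r(p,q)$ on a curved arc of an irreducible curve $C_3$, and $r$ is semialgebraic and analytic with both partial derivatives nonzero.*

**Proof.** Select a minimizer $r(p,q)$ of the ratio semialgebraically, and pass to a rectangle where $r$ and $\mu$ are analytic. If $f_{pq}$ is independent of $q$ up to scaling, it vanishes on $C_2$, and (I) holds. The same is true with $p$ and $q$ exchanged.

Suppose that $r\equiv q$. Then $f_{pq}$ vanishes to order at least four along $C_2$ at $q$. Normalize it so that its gradient at $p$ is $l_p$. Its derivative with respect to $q$ is then singular at $p$, and vanishes to order at least three along $C_2$ at $q$. A pair of lines through $p$ cannot do this, so the derivative is zero and (I) holds. The case $r\equiv p$ is symmetric.

We may thus assume that $r\ne p,q$. Suppose that $r$ is independent of $q$ and is not a vertex. Up to scaling, at most one nonnegative form tangent at $p$ and $r$ has a zero in $K$ off the line $pr$. So (I) holds again, and likewise if $r$ is independent of $p$ and is not a vertex. Since $r$ is an extreme point, only (II) and (III) remain after shrinking the rectangle. **Q.E.D.**

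**Lemma 7** *In case (II), $C_1=C_2$, and $a$ has multiplicity $\deg C_1-1$ on this curve. In case (III), $C_1=C_2=C_3$, and the degree is at most three.*

**Proof.** *Case (II).* Lemma 5 applies to every triple in $\{a\}\times C_1\times C_2$. Take coordinates $(t,s,x)$ with $a=(0,0,1)$. If the assertion fails, a generic nonreal line $s=\xi t$ contains distinct points $p\in C_1$ and $q\in C_2$, both different from $a$.

Let $\lambda(t,s)$ be a real line through $a$ and $\operatorname{int}K$. For small real $\epsilon\ne0$, the conic
$$(s-\xi t)(s-\bar\xi t)+\epsilon\,x\,\lambda(t,s)$$
is irreducible, and it takes both signs on $K$ near $a$. It meets $C_1$ and $C_2$ in points $p_\epsilon$ and $q_\epsilon$ close to $p$ and $q$. It is the only conic through the five points $a,p_\epsilon,\bar p_\epsilon,q_\epsilon,\bar q_\epsilon$. This contradicts Lemma 5.

*Case (III).* We may assume that the three curves are not all the same conic. The Zariski closure $\mathcal T$ of the triples $(p,q,r)$ is an irreducible surface defined over $\mathbb R$. Its projection to any two factors is generically finite. We may therefore relabel so that either all three curves coincide or $C_3\ne C_1,C_2$.

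By Lemma 5, the triples $T$ and $\bar T$ lie on a common conic for every $T\in\mathcal T$. The pairs $(T,\bar T)$ are Zariski dense in $\mathcal T\times\mathcal T$. Hence *any two triples of $\mathcal T$ lie on a common conic*.

Fix a generic $T'\in\mathcal T$, and let $\chi$ be the quadratic Cremona transformation given by the conics through $T'$. It sends triples of $\mathcal T$ to collinear triples, and their lines are Zariski dense among all lines.

The monodromy group of the intersection of a generic line with a reduced plane curve is the product of the symmetric groups belonging to its components. For one component this is the uniform position theorem [3, Chapter III, §1]. The product statement follows because a generic tangent to one component is transversal to the others, and so gives a transposition in that factor alone. Consequently, on a generic line, *every* triple of distinct points in $\chi(C_1)\times\chi(C_2)\times\chi(C_3)$ comes from $\mathcal T$.

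Now fix a generic pair $(p,q)$, let $T'$ vary, and let $Q$ be the conic through $p$, $q$ and $T'$. Every further point of $Q\cap C_3$ belongs to the finite set of $r$ with $(p,q,r)\in\mathcal T$. There are $2\deg C_3-1\ge3$ further points if $C_3\ne C_1,C_2$, and $2\deg C_3-5$ if the curves coincide.

If there were at least three, then the irreducible conic $Q$ would pass through five points of a fixed finite set. It would then be independent of $T'$, and would contain all three curves. This was excluded. So the curves coincide and $2\deg C_3-5\le2$. **Q.E.D.**

**Lemma 8** *If $K$ is not a polygon, then it is a cubic oval, or a truncation of some $K_A$ that contains an apex.*

**Proof.** By Lemmas 6 and 7, all curved arcs lie on one irreducible curve $C$, of degree $d$. If $d=2$, then in cases (II) and (III) the form $f_{pq}$ has at least five zeros on $C$, counted with multiplicity. So (I) always holds, and $K$ is a truncation of an ellipse.

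Let $d\ge3$. We first show that real lines meeting $\operatorname{int}K$ have only real intersections with $C$. It suffices to consider a generic real line $L$ containing a nonreal point $p\in C$. Let $q$ be a point of $L\cap C$ other than $p$ and $\bar p$.

We can complete $(p,q)$ to a triple $(p,q,r)$ covered by Lemma 5, with $r\notin L$. In case (II), take $r=a$. In case (III), $C$ is a cubic, the pairs $(p,q)$ obtained in this way are Zariski dense in $C\times C$, and generic triples of $\mathcal T$ are not collinear. The form given by Lemma 5 vanishes at $p,\bar p,q$, so it equals $LL'$. Since it vanishes at $r$, the lines $L$ and $L'$ differ. Nonnegativity on $K$ forces $L$ to miss $\operatorname{int}K$.

Thus the equation of $C$ is hyperbolic with respect to every point of $\operatorname{int}K\setminus C$. Two hyperbolicity cones are convex and cannot share a curved boundary arc, so $K$ lies in a single one. By (H3), $K$ is a truncation of $K_A$ for an irreducible pencil of size $d$. If case (II) ever occurs, then $A(a)$ has corank $d-1$, and we are done.

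Otherwise $d=3$, and (III) holds for a dense set of pairs. By Bézout's theorem, $f_{pq}$ has no zeros on $C$ besides its three double zeros. It is therefore nonnegative on $\partial K_A$, and hence on $K_A$. If $C$ is singular, its singular point is an apex. If $C$ is nonsingular, we may take $A$ as in (3). In both cases Lemma 3, applied to $K_A$ and evaluated at $r$, shows that $f_{pq}$ is a multiple of $g_{pq}$. An apex would be a further zero, so $C$ is nonsingular.

The three zeros of $g_{pq}$ form the pullback of a line under the map $p\mapsto v_p$. Hence $p+q+r$ is constant in the group law of $C$. It follows that, with any arc of the oval, $\partial K$ contains an arc of twice the invariant length, or the whole oval. So $\partial K$ is the whole oval. **Q.E.D.**

**Lemma 9** *If $K$ is a truncation of $K_A$ that contains an apex and has a curved arc, then $K$ is admissible.*

**Proof.** Let $c\in\operatorname{int}K_A$ be a vertex of $K$. Choose an edge $[c,c']$, on the line $\ell$, such that $c'$ is not a singular point of $C$. For $p$ on a curved arc, let $g$ be the product of the lines $pc$ and $pc'$, signed to be negative on the open edge.

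The ratio $\ell\,l_p/g$ extends to a positive continuous function on $\partial D\setminus(c,c')$. Let $\mu$ be its minimum, and put $f=\ell\,l_p-\mu g$. By Lemma 1(ii), $f\ge0$ on $K$. It vanishes at $p,c,c'$ and is positive on the open segments between them, so it has signature $(+,-,-)$.

The minimum is attained at a vertex $b\neq c,c'$. Otherwise $f$ would be tangent to an edge, or tangent to $C$ at a second curved point or at $c'$, or would have a fourfold zero at $p$. The first is impossible because $K$ lies in a strictly convex nappe of $f$. In the other cases, Lemma 3 and the remark following it give $f=\kappa g_{pq}+\nu m^2$. Then $f(c)=0$ forces $\kappa=0$, contradicting the signature.

One vertex $b$ occurs for infinitely many $p$. So Lemma 5 applies to $(c,c',b,w)$ for every $w\in C$. If $w$ is a further point on the line $L$ through two of the three vertices, the resulting form is $LL'$ with $L'\ne L$. We conclude that *a line through two of $c,c',b$ that meets $C$ in any other point supports $K$.*

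A line through an interior point of $K_A$ meets $\partial K_A$ twice. Hence any of the three vertices that lies in $\operatorname{int}K_A$ is joined by edges to the other two. Since $K$ is not a triangle, $c'$ and $b$ are the two neighbours of $c$, both lie on $\partial K_A$, and the line $c'b$ does not support $K$. That line therefore meets $C$ only in $c'$ and $b$. The coranks of $A(c')$ and $A(b)$ sum to $d$, and the first is one. So $b$ is an apex. **Q.E.D.**

## 5 The Classification

### 5.1 Planar domains

**Theorem 1** *For a convex body $D\subset\mathbb R^2$, the following are equivalent.*

1. *$\mathcal{FC}_+(D)^*$ is spectrahedral.*
2. *$\mathcal{FC}_+(D)^*$ is a hyperbolicity cone.*
3. *$D$ is a polygon, a cubic oval, or an admissible truncation of $K_A$ for an irreducible pencil $A$.*

**Proof.** The first statement implies the second. The second implies the third by Lemmas 8 and 9. The third implies the first by Propositions 1 and 2. **Q.E.D.**

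Endpoints of edges of a truncation are vertices, and so is an apex when $d\ge3$. This gives the following special case.

**Corollary 1** *The moment cone of a smooth planar convex body is a hyperbolicity cone if and only if the body is an ellipse or a cubic oval.*

### 5.2 Smooth domains in any dimension

**Theorem 2** *For a smooth convex body $D\subset\mathbb R^n$, $n\ge2$, the following are equivalent.*

1. *$\mathcal{FC}_+(D)^*$ is spectrahedral.*
2. *$\mathcal{FC}_+(D)^*$ is a hyperbolicity cone.*
3. *$D$ is an ellipsoid, or $n=2$ and $D$ is a cubic oval.*

**Proof.** Ellipsoids are covered by [15, Theorem 1], and the planar case is settled above. So let $n\ge3$ and assume the second statement.

The moment cone of an affine section of $D$ is a face of the moment cone of $D$, and is a hyperbolicity cone by (H2). A face of a face is exposed, so (H2) also gives the following property.

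**(E)** If a quadratic function $f\ge0$ on $D$ has zero set $Z$ in $D$, and a quadratic function $g$ is nonnegative on $Z$, then some quadratic function $\tilde f\ge0$ on $D$ has zero set exactly $Z\cap\{g=0\}$.

By Corollary 1, all plane sections through the interior are ellipses or cubic ovals. In particular, $D$ is strictly convex. Bertini's theorem, applied to generic plane sections, shows that the Zariski closure $S=\{P=0\}$ of $\partial D$ is irreducible, of degree two or three. In degree two, $D$ is an ellipsoid. To exclude degree three, we may pass to a generic section and assume $n=3$.

*Step 1: no real line of $S$ meets $D$.* Let $z\in S\cap D$. By strict convexity, $S$ is not a cone with vertex $z$. A generic plane through $z$ meeting $\operatorname{int}D$ therefore cuts $S$ in an irreducible cubic. By Corollary 1, this cubic is nonsingular and $z$ lies on its oval. So $S$ is nonsingular at $z$ and coincides with $\partial D$ nearby. It can thus contain no real line through $z$.

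*Step 2: parallel elliptical sections are homothetic.* Suppose that, in affine coordinates $(s,x)\in\mathbb R\times\mathbb R^2$, the polynomial $P$ is quadratic in $x$ with leading part $x^TN(s)x$. Let the plane $s=s_0$ meet $\operatorname{int}D$.

Apply (E) with $f=(s-s_0)^2$ and $g=\pm P(s_0,x)$. This gives a nonnegative function
$$\tilde f=\kappa P(s_0,x)+(s-s_0)\ell(s,x),\qquad\kappa\ne0,$$
with $\ell$ affine, which vanishes exactly on the boundary ellipse. Along that ellipse, $\nabla\tilde f$ is parallel to $\nabla P$, and the $x$-components show that the factor is $\kappa$. So $\kappa\,\partial_sP-\ell$ vanishes on the ellipse. Comparing quadratic parts, $N'(s_0)$ is a multiple of $N(s_0)$.

*Step 3: $D$ is projectively a solid of revolution.* Every real cubic surface contains a real line. For nonsingular surfaces this holds because 27 is odd, and the general case follows by taking limits. By Step 1, we can send such a line to infinity while keeping $D$ bounded. Step 2 then gives $N(s)=\ell_0(s)N_0$, with $\ell_0$ affine and $N_0$ definite.

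The projective plane $\ell_0=0$ meets $S$ in real lines only, so it misses $D$. Send this plane to infinity. After a linear change of $x$ and a shift of $x$ by an affine function of $s$,
$$P=\|x\|^2+\beta s^2x_1-\pi(s),\qquad \pi(s)=\pi_3s^3+\cdots .$$
If $\beta\ne0$, the planes $\beta x_1-\pi_3s=u$ cut $S$ in conics with leading parts $x_2^2+(u+\text{const})s^2$. This contradicts Step 2, so $\beta=0$. The meridian section is a cubic oval. We may therefore assume that
$$D=\{0\le s\le1,\ \|x\|^2\le s\,c(s)\},\qquad c(s)=(1-s)(s+k),\quad k>0 .$$

*Step 4: this body violates (E).* Let $T$ be the affine function tangent to $\sqrt c$ at $s_0\in(\frac12,1)$. Then $T^2-c=\theta(s-s_0)^2$ with $\theta>0$. The function $\rho=sT^2/c$ satisfies $\rho(0)=0$, $\rho(s_0)=s_0$ and $\rho'(s_0)=1$.

Take $s_0$ so close to 1 that $T'\ne0$ and $\rho(\frac12)>1$. For $\sigma$ slightly below $s_0$, the equation $\rho(s)=\sigma$ has three roots $s_1,s_2,s_3$ in $(0,s_0)$. They are smaller than $\sigma$, because $\rho(s)>s$ there. Put $\lambda=T/\sqrt\sigma$ and
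$$f=c-2x_1\lambda+s\lambda^2+(\lambda')^2\,(sc-\|x\|^2)-x_2^2/\sigma .$$
The cubic terms cancel, and $f$ is strictly concave in $x$. At the point of $D$ with $s=0$ we have $f=k>0$. On the rest of $\partial D$,
$$f=\frac{(x_1-s\lambda)^2}{s}+\Big(\frac1s-\frac1\sigma\Big)x_2^2=\frac{(x_1-\sigma\lambda)^2+\theta(s-\sigma)(s-s_0)^2}{\sigma}.$$

Using the first expression for $s\le\sigma$ and the second for $s\ge\sigma$, we see that $f\ge0$ on $D$, with exactly five zeros. Three are the points $(s_i,s_i\lambda(s_i),0)$. They lie on a parabola and so are affinely independent. The other two are $(s_0,\sigma\lambda(s_0),\pm\eta)$, where $\eta^2=(s_0-\sigma)c(s_0)>0$.

Apply (E) with $g=x_2(x_2-\eta)$. The resulting $\tilde f$ vanishes at the first three points and at exactly one of the last two. At the first three, the normal to $D$ lies in the plane $x_2=0$. The affine function $\partial\tilde f/\partial x_2$ therefore vanishes at these points, and hence on the whole plane. So $\tilde f$ is even in $x_2$, a contradiction. **Q.E.D.**

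## 6 Conclusion

In the plane, the description of Sturm and Zhang belongs to a larger family. The compound formula (4) is exact for cubic ovals and for the epigraphs (2) of any degree, and Proposition 2 supplies the inequalities needed for admissible cuts. Together with the polygons, these exhaust the planar convex bodies whose moment cones are spectrahedral.

For every other planar convex body, and for every smooth convex body in dimension at least three other than an ellipsoid, any finite system of valid linear, second order cone or semidefinite constraints on the moment matrix leaves a gap for some quadratic objective.

These conclusions concern descriptions in the moment matrix alone, and do not exclude formulations with auxiliary variables. We have not classified nonconvex domains, or nonsmooth bodies in dimension three and higher. For the latter, Theorem 1 gives a necessary condition on every plane section.
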